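\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Sub}{\mathsf{S}}
\newcommand{\Red}{\mathsf{R}}
\newcommand{\Sl}{\operatorname{Sl}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}

\title{Reformulation-equivariant message passing ignores\\ the constraints of Mixed Integer Programs}
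\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed-integer linear program (MILP) can be rewritten by changing its variables or by adding redundant constraints. Recent work pre-trains graph neural networks to be equivariant to the first operation and invariant to the second. We determine what a network that reaches this goal can know. For message passing of any depth and width, the embedding of a variable must be a function of its type and objective coefficient alone. This holds for every action of the changes of variables on the embeddings, linear or not, and it persists when bounded-radius structural features are added. For networks with global attention, we give a necessary and sufficient geometric condition for two instances to be forced to share their embeddings. On bounded rational pure integer programs, all that remains of the constraints is the minimum and maximum of the linear relaxation, together with two bits. For instance-level predictions the conclusion is stable under approximate invariance, with an absolute constant. Known Weisfeiler--Leman limitations concern special, highly regular instances. Ours apply to every feasible instance.
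\end{abstract}

\section{Introduction}

Most learning-based methods for MILPs read an instance as a bipartite graph of variables and constraints \citep{gasse}. This graph depends on how the problem was written down. \citet{remilp} classified the affine rules that rewrite every instance into an equivalent one. Each is a \emph{substitution}, which changes variables while preserving integrality, followed by a \emph{re-description}, which rescales constraints and adds redundant ones. They proposed that variable embeddings should be equivariant to substitutions and invariant to re-descriptions, and their method ReMILP trains a message-passing network towards these two laws.

This raises the question of what a network obeying both laws can compute. Existing theory suggests no obstacle. Each law on its own is satisfied by encoders that depend on the constraints, and an optimal solution, when it is unique, satisfies both. Message passing does confuse some MILPs, but only those in which colour refinement fails to separate the nodes. On finite sets of the remaining instances it can represent feasibility, optimal values and optimal solutions \citep{chenmilp}.

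We show that the two laws spread this blind spot to all instances. Message passing cannot tell an instance from several disjoint copies of it. After a change of variables, those copies are indistinguishable from a different problem, which can be reformulated in turn. We find exactly which instances are connected in this way. Our results are the following.
\begin{itemize}[nosep]
\item A message-passing encoder that obeys both laws does not depend on the constraints (Theorem~\ref{thm:local}). Depth, width, random-walk encodings and cycle counts do not change this.
\item For encoders with global attention or mean readouts, we characterize the pairs of instances that must receive equal embeddings (Theorem~\ref{thm:complete}). The result covers arbitrary real data, mixed variable types and unbounded relaxations. For bounded rational pure integer programs, the condition is equality of four explicit quantities (Theorem~\ref{thm:pure}).
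\item If reformulation changes an instance-level prediction by at most $\delta$, then the predictions on any such pair differ by at most $62\delta$, whatever the size of the instances (Theorem~\ref{thm:robust}).
\end{itemize}

\section{Related work}

\paragraph{Reformulations as supervision.}
\citet{lin} use variable shifts as augmentations for learning to branch, and \citet{qian} build optimality-preserving augmentations for linear and quadratic programs. \citet{remilp} identify the full family of valid affine rules and, following \citet{garrido}, learn the action of substitutions with a hypernetwork. We take their two transformation laws as our starting point.

\paragraph{Expressive power of MILP encoders.}
Message passing is bounded by colour refinement, the one-dimensional Weisfeiler--Leman test \citep{xu,morris}. This suffices to represent linear programs \citep{chenlp}. \citet{chenmilp} give a feasible and an infeasible MILP that it does not separate, and remove the obstacle by excluding such instances or by adding random features. \citet{jahin} show that global attention obeys the same bound, and that random-walk encodings separate the standard examples. None of these works imposes a law under reformulation. In another direction, \citet{marchetti} rule out nontrivial multilinear $\GL_n(\Z)$-equivariant maps on lattice bases. We make no assumption on the functional form of the encoder.

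\paragraph{Colour refinement and linear programming.}
A linear program can be solved on the fixed space of its symmetry group \citep{bodi} or, more generally, on the vectors that are constant on colour classes \citep{grohe}. \citet{hulst} extends this reduction to MILPs and reflections. The easy direction of Theorem~\ref{thm:complete} uses the averaging argument of \citet{grohe}. The closest precedent for the form of that theorem is due to \citet{barto}, who characterize a linear relaxation of constraint satisfaction by chains of homomorphisms and colour-refinement equivalences. A homomorphism may merge variables and add arbitrary constraints. A reformulation can do neither, so our chains need a different construction.

\section{Preliminaries}

\subsection{Background and notation}

A \emph{space} $\V\subseteq\R^n$ is a product of $n\ge1$ factors, each equal to $\R$ or $\Z$. The $i$-th factor is the \emph{type} $\tau_i$ of variable $i$. An \emph{instance} $M=(A,b,c)$ over $\V$, with real data, is the problem
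\[
 \min_{x\in\V}\ c^\T x\quad\text{subject to}\quad Ax\le b .
\]
Its \emph{relaxation} is $P(M)=\{x\in\R^n\mid Ax\le b\}$. A polyhedron is \emph{feasible} if it meets $\V$. All instances in this paper have feasible relaxations, so nothing is asked of an encoder on infeasible inputs. We write $M\sqcup M'$ for two instances side by side, with objectives added, and $M^r$ for $r$ disjoint copies of $M$.

We identify the constraint $a_p^\T x\le b_p$ with the affine function $b_p-a_p^\T x$ and call it a \emph{row}. A \emph{slack function} of a nonempty polyhedron $P$ is an affine function on $\R^n$ that is nonnegative on $P$, and $\Sl(P)$ is the set of these. By Farkas' lemma, $\Sl(P(M))$ is the cone generated by the rows of $M$ and the constant $1$.

\subsection{Reformulations and symmetric encoders}

We use the two families of \citet{remilp}. A \emph{substitution} $\Sub$ is given by an affine bijection $\psi(y)=Ty+q$ with $\psi(\V)=\V$, and acts by
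\[
 \Sub\cdot(A,b,c)=(AT,\ b-Aq,\ T^\T c).
\]
It is \emph{offset-free} for $c$ if $c^\T q=0$, in which case it preserves objective values. A \emph{re-description} $\Red$ reorders the rows, multiplies them by positive numbers, and appends nonnegative combinations of the rows and the constant $1$. Two instances with the same space, objective and relaxation have a common re-description, namely the union of their rows.

\begin{definition}[Symmetric encoder]\label{def:sym}
An \emph{encoder} assigns to each instance with $n$ variables a matrix $H(M)\in\R^{n\times d}$ with rows $h_i(M)$. It is \emph{symmetric} if, for every space and every substitution $\Sub$ of it, there is a map $\rho(\Sub):\R^{n\times d}\to\R^{n\times d}$ such that, for all $M$, $\Red$ and $\Sub$,
\begin{align}
 H(\Red\cdot M)&=H(M),\label{eq:inv}\\
 H(\Sub\cdot M)&=\rho(\Sub)\bigl(H(M)\bigr).\label{eq:equi}
\end{align}
\end{definition}

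\citet{remilp} ask for these laws with $\rho(\Sub)$ linear. We allow any map.

\subsection{Bipartite graph encoding}

The graph of $M$ has a node with feature $(\tau_i,c_i)$ for each variable, a node with feature $b_p$ for each row, and an edge labelled $A_{pi}$ whenever $A_{pi}\ne0$. Colour refinement starts from the features. In each round it appends to the colour of a node the multiset of pairs (edge label, colour of the neighbour). The \emph{colour} $\chi_u(M)$ of a node $u$ is the sequence of its colours over all rounds. The \emph{histogram} $\pi(M)$ is the distribution of the colour of a uniformly random node. For instances over the same space we write $M\equiv M'$ if $\pi(M)=\pi(M')$ and $\chi_i(M)=\chi_i(M')$ for every variable $i$.

\begin{definition}[Local and global encoders]
An encoder is \emph{local} if
\begin{enumerate}[(L1),nosep]
\item $h_i(M\sqcup M')=h_i(M)$ for every variable $i$ of $M$, and
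\item for some integer $\gamma\ge1$, $h_i(M)$ is a function of $\chi_i(M)$ on the instances whose graph has no cycle shorter than $\gamma$.
\end{enumerate}
It is \emph{global} if $h_i(M)$ is a function of $\chi_i(M)$ and $\pi(M)$ on all instances.
\end{definition}

A message-passing network is both local and global, whatever its depth, width and aggregation. This includes the graph attention backbone of ReMILP. The network stays local if it also receives isomorphism-invariant features of balls of a fixed radius, such as random-walk encodings or counts of short cycles. Indeed, in a graph of large girth such a ball is a tree determined by the colour of its centre. For the same reason, the expected output of a fixed-depth network with i.i.d.\ random features is local. A message-passing network stays global if one adds softmax attention over all nodes, mean or max readouts, or normalization over the graph.

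\section{Main results}

We first treat local encoders and then classify global ones. All proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Local encoders}

\begin{theorem}[Local encoders]\label{thm:local}
If $H$ is symmetric and local, there is a function $\eta$ such that
\[
 h_i(M)=\eta(\tau_i,c_i)
\]
for every instance $M=(A,b,c)$ and every variable $i$.
\end{theorem}

The encoder $h_i(M)=c_i$ is symmetric, with $\rho(\Sub)=T^\T$. Together with the types, it therefore holds all the information available to any symmetric local encoder.

\subsection{Global encoders}

A global encoder can do slightly more, since the optimal value of the relaxation divided by $n$ is a function of the histogram. To say how much more, we need maps between relaxations that respect the variable types but need not respect integrality.

The \emph{level} $\lev(s)$ of an affine function is $0$ if $s$ is constant, $2$ if it involves a continuous variable, and $1$ otherwise. An affine map $\alpha$ is \emph{admissible} from $\V$ to $\V'$ if $R\,\alpha(\V)\subseteq\V'$ for some positive integer $R$. Equivalently, the integer coordinates of $\alpha(x)$ are rational affine functions of the integer coordinates of $x$. Admissible maps compose, and $\lev(s\circ\alpha)\le\lev(s)$.

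\begin{definition}[Linked instances]\label{def:link}
Let $M,M'$ have $n,n'$ variables, objectives $c,c'$ and relaxations $P,P'$. A \emph{morphism} $M\to M'$ is an admissible map $\alpha$ such that
\begin{enumerate}[(M1),nosep]
\item $c'^\T\alpha(x)/n'=c^\T x/n$ for all $x\in\R^n$, and
\item for every $s'\in\Sl(P')$ there is $s\in\Sl(P)$ with $\lev(s)\ge\lev(s')$ and $s\le s'\circ\alpha$ on $P$.
\end{enumerate}
The instances are \emph{linked} if there are morphisms $\alpha:M\to M'$ and $\alpha':M'\to M$ and a constant $K\ge1$ such that, for all $s\in\Sl(P)$ and $s'\in\Sl(P')$,
\begin{equation}\label{eq:deep}
 s\le K\,s\circ\alpha'\circ\alpha\ \text{ on }P,\qquad
 s'\le K\,s'\circ\alpha\circ\alpha'\ \text{ on }P'.
\end{equation}
When the spaces and objectives are understood, we say that $P$ and $P'$ are linked.
\end{definition}

Condition (M2) implies $\alpha(P)\subseteq P'$. Condition \eqref{eq:deep} says that a round trip keeps a fixed fraction of every slack. The simplest example is the following.
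\begin{quote}
$(\ast)$ If $\alpha$ is an affine bijection that preserves the objective, and $\alpha$ and $\alpha^{-1}$ are admissible, then $P$ and $\alpha(P)$ are linked whenever both are feasible.
\end{quote}
Here one takes $\alpha'=\alpha^{-1}$, $s=s'\circ\alpha$ and $K=1$. For instance, $\alpha$ may be any rational translation orthogonal to $c$, which in general changes the integer solutions.

\begin{definition}[Moves]\label{def:move}
Fix $\V$ and $c$. Feasible polyhedra $Q_1,Q_2$ are related by a \emph{move} if there are an offset-free substitution $\psi(y)=Ty+q$ and instances $N_1\equiv N_2$ over $\V$, with objective $T^\T c$, such that $P(N_j)=\psi^{-1}(Q_j)$ for $j=1,2$. We write $Q_1\sim_\ell Q_2$ if they are joined by a chain of at most $\ell$ moves.
\end{definition}

\begin{theorem}[Completeness]\label{thm:complete}
Let $M$ and $M'$ have the same space and the same objective. The following are equivalent:
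\begin{enumerate}[(a),nosep]
\item $H(M)=H(M')$ for every symmetric global encoder $H$;
\item $M$ and $M'$ are linked;
\item $P(M^r)\sim_{30}P(M'^{\,r})$ for some $r\ge1$.
\end{enumerate}
\end{theorem}

Instances with different objectives are separated by $h_i=c_i$, so the theorem settles every pair over a given space. The main implication is (b)$\Rightarrow$(c). It rests on two $30\times30$ integer matrices that colour refinement confuses, one unimodular and the other singular. We use the kernel of the second to amplify some rows of a system while leaving the others fixed. Once the amplified rows are symmetrized, the others become redundant and can be deleted. Theorem~\ref{thm:local} follows by applying this implication to $M\sqcup M'$ and $M'\sqcup M$, which are linked by $(\ast)$ whenever $M$ and $M'$ have the same space and objective.

\subsection{Pure integer and pure continuous programs}

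Let $P=P(M)$ be a polytope. Write $L_-$ and $L_+$ for the minimum and maximum of $c^\T x$ on $P$, and $F_-$ and $F_+$ for the faces on which they are attained. Let $F_0$ be the smallest face containing both. The \emph{profile} of $M$ is
\[
 \bigl(L_-,\ \ L_+,\ \ \one[\dim P=n],\ \ \one[F_0=P]\bigr).
\]

\begin{theorem}[Pure programs]\label{thm:pure}
Let $\V$ be $\Z^n$ or $\R^n$, and let $M,M'$ be rational instances over $\V$ with the same objective and bounded relaxations. They are linked if and only if they have the same profile.
\end{theorem}

With both types of variables, further quantities survive. One is the largest value of $c^\T(x-x')$ over pairs $x,x'\in P$ that agree on the integer coordinates, since morphisms send such pairs to such pairs.

\subsection{Approximate invariance and sharpness}

An \emph{instance-level predictor} is a real function $f(M)$ of the histogram $\pi(M)$, such as a message-passing network followed by attention pooling. Its \emph{defect} $\delta(f)$ is the supremum of $|f(\Red\cdot\Sub\cdot M)-f(M)|$ over all instances, re-descriptions and offset-free substitutions.

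\begin{theorem}[Approximate invariance]\label{thm:robust}
If $M$ and $M'$ are linked and have the same space and objective, then every instance-level predictor satisfies $|f(M)-f(M')|\le62\,\delta(f)$.
\end{theorem}

Neither law can be dropped from Theorem~\ref{thm:local}, and one bit of nonlocal information is enough to escape it.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[(i),nosep]
\item The point of least Euclidean norm in $P(M)$ is a local encoder satisfying \eqref{eq:inv}.
\item The vector $A^\T\one$ is a local encoder satisfying \eqref{eq:equi}.
\item Let $h_i(M)=(1,x^*_i)$ if the relaxation has a unique optimum $x^*$, and $h_i(M)=(0,0)$ otherwise. This encoder is symmetric with linear $\rho$, and $h_i(M)$ is a function of $\chi_i(M)$ and of whether a unique optimum exists.
\end{enumerate}
\end{proposition}

\section{Consequences for downstream tasks}

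\paragraph{Solution prediction.}
Global attention does not help a symmetric encoder to choose between variables.

\begin{corollary}\label{cor:equal}
In every instance, a symmetric global encoder gives the same embedding to any two variables with the same type and objective coefficient.
\end{corollary}
\begin{proof}
Let $M'$ be $M$ with these variables $i$ and $j$ exchanged. Then $h_i(M')=h_j(M)$, because the colours and histograms agree. By $(\ast)$ and Theorem~\ref{thm:complete}, $h_i(M')=h_i(M)$.
\end{proof}

\paragraph{Integrality gap prediction.}
Consider maximum independent set on a graph with $n$ vertices and a perfect matching, written with $c=-\one$, $0\le x\le1$, and $x_u+x_v\le1$ for every edge. The minimum of the relaxation is $-n/2$, attained at $\frac12\one$, and the maximum is $0$, attained at the origin. The midpoint $\frac14\one$ is interior, so the profile is $(-n/2,0,1,1)$ for every such graph. All these instances receive the same embeddings from a symmetric global encoder, and an instance-level predictor varies over them by at most $62\,\delta(f)$. Yet their independence numbers range from $1$ to $n/2$. Colour refinement alone identifies almost all graphs \citep{babai}, so this loss comes from the two laws.

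\paragraph{Scope.}
Our hypotheses concern all feasible instances and all substitutions. The instances in our chains are larger than the input, and may have large coefficients, exponentially many rows and unbounded relaxations. ReMILP is trained on one distribution, samples only sparse substitutions, and satisfies the laws only approximately. Our theorems are therefore consistent with its reported gains. They show that the laws cannot be enforced everywhere while those gains are kept. We prove stability under approximate invariance only for instance-level outputs.

\section{Conclusion}

Under invariance to re-descriptions and equivariance to substitutions, message passing retains no information about the constraints of a MILP. With global attention it can retain exactly the linkage class of the relaxation, which for bounded rational pure integer programs amounts to two numbers and two bits. An informative encoder must therefore satisfy the laws on a restricted family of instances or substitutions, or use a stronger architecture. Our construction exploits the inability of colour refinement to detect that a matrix is singular, and the bit in Proposition~\ref{prop:sharp}(iii) is a rank condition on the rows that are tight at every optimum. This suggests architectures with access to linear algebra as the place to look for symmetric representations.

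\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\begin{thebibliography}{99}\small
\bibitem[Babai et~al.(1980)]{babai} L.~Babai, P.~Erd\H{o}s and S.~M.~Selkow. Random graph isomorphism. \emph{SIAM Journal on Computing}, 9(3), 1980.
\bibitem[Barto et~al.(2024)]{barto} L.~Barto, S.~Butti and V.~Dalmau. The Sherali--Adams and Weisfeiler--Leman hierarchies in (promise valued) constraint satisfaction problems. arXiv:2401.16998, 2024.
\bibitem[B\"odi et~al.(2013)]{bodi} R.~B\"odi, K.~Herr and M.~Joswig. Algorithms for highly symmetric linear and integer programs. \emph{Mathematical Programming}, 137:65--90, 2013.
\bibitem[Bouaneni et~al.(2026)]{remilp} O.~Bouaneni, M.~Le~Bail, C.~Elliker, M.~Jenny and S.~Vanier. Reformulation-contrastive learning for mixed integer programs. arXiv:2610.00730, 2026.
\bibitem[Chen et~al.(2023a)]{chenlp} Z.~Chen, J.~Liu, X.~Wang, J.~Lu and W.~Yin. On representing linear programs by graph neural networks. \emph{ICLR}, 2023.
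\bibitem[Chen et~al.(2023b)]{chenmilp} Z.~Chen, J.~Liu, X.~Wang, J.~Lu and W.~Yin. On representing mixed-integer linear programs by graph neural networks. \emph{ICLR}, 2023.
\bibitem[Garrido et~al.(2023)]{garrido} Q.~Garrido, L.~Najman and Y.~LeCun. Self-supervised learning of split invariant equivariant representations. \emph{ICML}, 2023.
\bibitem[Gasse et~al.(2019)]{gasse} M.~Gasse, D.~Ch\'etelat, N.~Ferroni, L.~Charlin and A.~Lodi. Exact combinatorial optimization with graph convolutional neural networks. \emph{NeurIPS}, 2019.
\bibitem[Grohe et~al.(2014)]{grohe} M.~Grohe, K.~Kersting, M.~Mladenov and E.~Selman. Dimension reduction via colour refinement. \emph{ESA}, 2014. arXiv:1307.5697.
\bibitem[Jahin et~al.(2026)]{jahin} M.~A.~Jahin, C.~A.~Knoblock and J.~Pujara. A Weisfeiler--Leman characterization of global-attention graph transformers for mixed-integer linear programs. arXiv:2607.17570, 2026.
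\bibitem[Lin et~al.(2024)]{lin} J.~Lin, M.~Xu, Z.~Xiong and H.~Wang. CAMBranch: Contrastive learning with augmented MILPs for branching. \emph{ICLR}, 2024.
\bibitem[Marchetti et~al.(2023)]{marchetti} G.~L.~Marchetti, G.~Cesa, P.~Kumar and A.~Behboodi. Neural lattice reduction: A self-supervised geometric deep learning approach. arXiv:2311.08170, 2023.
\bibitem[Milnor(1966)]{milnor} J.~Milnor. Whitehead torsion. \emph{Bulletin of the American Mathematical Society}, 72:358--426, 1966.
\bibitem[Morris et~al.(2019)]{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L.~Hamilton, J.~E.~Lenssen, G.~Rattan and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem[Qian and Morris(2025)]{qian} C.~Qian and C.~Morris. Principled data augmentation for learning to solve quadratic programming problems. \emph{NeurIPS}, 2025. arXiv:2506.01728.
\bibitem[van der Hulst(2026)]{hulst} R.~van der Hulst. Folding mixed-integer linear programs and reflection symmetries. arXiv:2603.12136, 2026.
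\bibitem[Xu et~al.(2019)]{xu} K.~Xu, W.~Hu, J.~Leskovec and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app:proofs}

A power $\V^r$ always carries the objective $\sum_t c^\T x_t$. Offset-free substitutions can be composed and inverted, so chains of moves can be transported: if $\psi(y)=Ty+q$ is offset-free, then $Q_1\sim_\ell Q_2$ for the objective $c$ if and only if $\psi^{-1}(Q_1)\sim_\ell\psi^{-1}(Q_2)$ for $T^\T c$. We abbreviate
\[
 Q_1\approx_\ell Q_2\quad\text{for}\quad Q_1^{30}\sim_\ell Q_2^{30}.
\]
This relation is transported in the same way, by applying $\psi$ to each of the $30$ factors.

\subsection{Preliminaries}

Since graphs are finite, the colour of a node determines its multiset of pairs (edge label, colour of the neighbour). The following standard converse is how we verify moves.

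\begin{lemma}[Classes]\label{lem:classes}
Let $N_1,N_2$ be instances over the same space. Suppose that their nodes are assigned to a common set of classes, that each variable has the same class in both, and that the class of a node determines its feature and its multiset of pairs (edge label, class of the neighbour). Then each variable has the same colour in both instances. If moreover each class has the same size in both, then $N_1\equiv N_2$.
\end{lemma}
\begin{proof}
By induction on the round, the colour of a node is a function of its class.
\end{proof}

\begin{lemma}[Moves preserve embeddings]\label{lem:moves}
Let $H$ be symmetric and either local or global. If $M_1,M_2$ have the same space and objective and $P(M_1)\sim_\ell P(M_2)$, then $H(M_1)=H(M_2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:inv}, $H$ depends only on the space, the objective and the relaxation. It suffices to treat one move, given by $\psi$ and $N_1\equiv N_2$. By \eqref{eq:equi} for $\psi^{-1}$, it is then enough to show $H(N_1)=H(N_2)$. For global $H$ this holds by definition.

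Let $H$ be local, with $\gamma$ as in (L2). Number the edges at each variable $j$ so that the $a$-th edge carries the same pair (label, colour of the row) in $N_1$ and in $N_2$. For each $(j,a)$ introduce new variables $w_1,\dots,w_{2\gamma-1}$ of type $\tau_j$ and cost $0$. Form $\widehat N_1$ and $\widehat N_2$ by replacing $x_j$ with $w_\gamma$ in the row at the end of the $a$-th edge, and adding the rows
\[
 x_j\le w_1\le\dots\le w_{2\gamma-1}\le x_j .
\]
Every cycle of the new graphs contains a path from some $x_j$ to one of its $w_\gamma$, so it has length at least $2\gamma$. Classify the old nodes by their old colour. Classify a new node by the colour of $j$, the pair carried by the $a$-th edge, and its position in the displayed cycle. Lemma~\ref{lem:classes} and (L2) give $H(\widehat N_1)=H(\widehat N_2)$.

The new rows force every $w_l$ to equal its $x_j$. The substitution $w_l\leftarrow w_l+x_j$ is the same for both instances, and turns their relaxations into $P(N_1)\times\{0\}$ and $P(N_2)\times\{0\}$. Hence $H(N_1\sqcup Z)=H(N_2\sqcup Z)$, where $Z$ is the instance that fixes all new variables to $0$. Now apply (L1).
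\end{proof}

\begin{lemma}[Linkage]\label{lem:link}
Being linked is an equivalence relation, and instances with the same histogram are linked. Averaging the coordinates over each colour class of an instance maps its relaxation into itself and preserves the objective.
\end{lemma}
\begin{proof}
Reflexivity and symmetry are clear, and (M1) and (M2) are preserved under composition. Let $(\alpha,\alpha',K)$ link $M$ to $M'$ and $(\beta,\beta',K')$ link $M'$ to $M''$. For $s\in\Sl(P)$ we have $s\circ\alpha'\in\Sl(P')$, so
\[
 s(x)\le K\,s(\alpha'\alpha x)\le KK'\,s(\alpha'\beta'\beta\alpha x)\qquad(x\in P).
\]
The same argument applies on $P''$. This proves transitivity.

Suppose $\pi(M)=\pi(M')$, and let $M$ have $m$ rows. Define $\alpha(x)_i$ as the mean of $x$ over the variables of $M$ with colour $\chi_i(M')$. This map is admissible. It satisfies (M1) because each variable colour has the same frequency in both instances.

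Let $s'$ be a row of $M'$, and let $\bar s$ be the mean of the rows of $M$ that have its colour. The coefficients of $\bar s$ are constant on each variable colour class, and their sum over that class equals the corresponding sum for $s'$. Hence $s'\circ\alpha=\bar s$. Any row $s$ of $M$ with this colour therefore satisfies
\begin{equation}\label{eq:rowavg}
 \lev(s)=\lev(s'),\qquad s/m\le s'\circ\alpha\ \text{ on }P .
\end{equation}
A nonconstant slack function of $P'$ is a nonnegative combination of $1$ and rows, and one of the rows with a positive coefficient has at least its level. So \eqref{eq:rowavg} gives (M2), where for constants we take $s=0$. Define $\alpha'$ in the same way. Then $\alpha'\circ\alpha$ is the averaging map for the pair $(M,M)$. Applying \eqref{eq:rowavg} to that pair gives $s\le m\,s\circ\alpha'\circ\alpha$ on $P$ for every row $s$. The same holds for $M'$, and Farkas' lemma gives \eqref{eq:deep}. The last assertion is the case $M'=M$.
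\end{proof}

\subsection{Replacing rows by their averages}

Let $G=\Z/5\times\Z/6$. A $G\times G$ matrix is \emph{circulant} if it commutes with the translations of $G$. Circulants commute with each other, and all row and column sums of a circulant are equal. Let $C_5$ and $C_6$ be the translations by $(1,0)$ and $(0,1)$, and set
\[
 W=C_5+C_5^{-1}-I,\qquad W'=C_6+C_6^{-1}-I .
\]
In both matrices, the nonzero entries of every row and column are $1,1,-1$. The matrix $W$ is the classical nontrivial unit of the integral group ring of $\Z/5$ \citep[see][]{milnor}.

\begin{lemma}[Amplification]\label{lem:amp}
We have $W\in\GL_{30}(\Z)$. There are circulants $U\in\GL_{30}(\Z)$ with row sums $1$ such that $W'U=W'$ and $WU$ has entries of arbitrarily large absolute value.
\end{lemma}
\begin{proof}
Expanding the product shows that $W^{-1}=C_5^2+C_5^{-2}-I$. The matrix
\[
 \Omega=\tfrac16\bigl(2I+C_6-C_6^2-2C_6^3-C_6^4+C_6^5\bigr)
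\]
is the projection onto the eigenspaces of $C_6$ for $e^{\pm i\pi/3}$. Thus $W'\Omega=0$ and $\Omega\one=0$. Let $k$ be a positive multiple of the order of $W$ in the finite group $\GL_{30}(\Z/6)$, and put
\[
 U=I+(W^k-I)\,\Omega .
\]
Both $U$ and its inverse $I+(W^{-k}-I)\Omega$ are integer matrices, $U\one=\one$, and $W'U=W'$. On the range of $\Omega$ we have $WU=W^{k+1}$. So $WU$ has the eigenvalue $(2\cos(4\pi/5)-1)^{k+1}$, of absolute value greater than $2^{k+1}$.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
Let $\Gamma$ be a group of coordinate permutations preserving $\V$ and $c$, and let $\Pi$ be the average of its elements. For a finite $\Gamma$-invariant set $E$ of affine functions, put
\[
 Q=\{x\mid e(x)\ge0\ \ \forall e\in E\},\qquad
 \overline Q=\{x\mid e(\Pi x)\ge0\ \ \forall e\in E\}.
\]
Suppose that $Q$ contains a $\Gamma$-fixed point $x_0\in\V$, and that for every $e\in E$ there is $g_e\in\Sl(\overline Q)$ with $\lev(g_e)\ge\lev(e)$ and $g_e\le e\circ\Pi$ on $\overline Q$. Then $Q\approx_3\overline Q$.
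\end{lemma}
\begin{proof}
We have $Q\subseteq\overline Q$, since $e\circ\Pi$ is an average of elements of $E$. As $\overline Q+\ker\Pi=\overline Q$, every $g\in\Sl(\overline Q)$ satisfies $g=g\circ\Pi$. So $g$ has a single coefficient $g_O$ on each $\Gamma$-orbit $O$ of variables. The set
\[
 D=\{g_e,\ \ e\circ\Pi-g_e\mid e\in E\}\subseteq\Sl(\overline Q)
\]
describes $\overline Q$, and the rows of $D$ and $E$ together describe $Q$.

\medskip\noindent\textbf{Enlarging the supports.}
We may assume that $g_e$ involves every variable that $e$ involves. To see this, let $O\ne O'$ be orbits, excluding the case where $O$ is integer and $O'$ is continuous. For $k\in\Z$ the map
\[
 x\longmapsto x+k\Bigl(\sum_{j\in O'}x_j\Bigr)\one_O
\]
is a linear substitution that commutes with $\Gamma$, so it preserves the hypotheses. It changes $g_{O'}$ to $g_{O'}+k|O|g_O$ and leaves the other coefficients of $g$ unchanged. For large $k$, no nonzero coefficient of any $g=g_e$ becomes zero, and $g_{O'}$ becomes nonzero whenever $g_O\ne0$. Do this once for each allowed pair $(O,O')$. Afterwards every $g_e$ of level $1$ involves all integer variables, and every $g_e$ of level $2$ involves all variables. Substitutions preserve levels, so the assumption now holds.

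Write a point of the $30$-fold power as $y=(y_t)_{t\in G}$, let $G\times G$ matrices act on the index $t$, and let $\bar y$ be the mean of the $y_t$. A unimodular circulant with row sums $1$ is then a substitution that preserves the objective. Every polyhedron below contains the point with all $y_t=x_0$, and so is feasible.

\medskip\noindent\textbf{The first move.}
After the substitution $x=Wy$, the polyhedron $Q^{30}$ has the rows $d((Wy)_t)$ and $e((Wy)_t)$ for $d\in D$, $e\in E$ and $t\in G$. Replace $W$ by $W'$ in the rows that come from $E$. Take as classes the $30$ copies of each variable and of each row. If a row has the coefficient $a\ne0$ on a variable, then every node of either class is joined to the other class by three edges labelled $a,a,-a$, both before and after the replacement. By Lemma~\ref{lem:classes} this is a move.

Take $U$ from Lemma~\ref{lem:amp}, to be fixed below. For $F\in\{E,\emptyset\}$ let $Z_F$ be the polyhedron with rows
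\begin{equation}\label{eq:ZF}
 d\bigl((WUy)_t\bigr)\quad(d\in D,\ t\in G),\qquad
 e\bigl((W'y)_t\bigr)\quad(e\in F,\ t\in G).
\end{equation}
We work from now on in the coordinates $x=WUy$. Since $W'U=W'$, the result of the first move is $Z_E$. The target $\overline Q^{30}$ is $Z_\emptyset$. It remains to show $Z_E\sim_2Z_\emptyset$.

\medskip\noindent\textbf{The second and third moves.}
The group $\Gamma\times G$ permutes each of the two families in \eqref{eq:ZF}, and its orbits on variables are the sets $O\times G$. Let $\Sigma$ be the group of all permutations of the variables that preserve each of these sets. Describe $Z_F$ with one copy of the first family for each $\sigma\in\Sigma$ and a single copy of the second family. Take as classes the orbits of $\Gamma\times G$, acting on each copy separately. These are orbits of graph automorphisms, so the class of a node determines its feature and its multiset of pairs (label, class of the neighbour).

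Now compose the rows of the copy indexed by $\sigma$ with $\sigma$. Each row class lies within one copy and $\sigma$ preserves each variable class, so none of these multisets changes. By Lemma~\ref{lem:classes}, $Z_F\sim_1Y_F$, where $Y_F$ has the rows
\[
 d\bigl((WU\sigma y)_t\bigr)\quad(d\in D,\ t\in G,\ \sigma\in\Sigma),\qquad
 e\bigl((W'y)_t\bigr)\quad(e\in F,\ t\in G).
\]
We finish by choosing $U$ so that $Y_E=Y_\emptyset$.

\medskip\noindent\textbf{Redundancy of $E$.}
Fix $e\in E$ and $t\in G$, put $g=g_e$, and write
\begin{equation}\label{eq:split}
 e\bigl((W'y)_t\bigr)=(e\circ\Pi-g)(\bar y)+\bigl[g(\bar y)+\varphi(y)\bigr],
 \qquad \varphi(y)=e\bigl((W'y)_t\bigr)-e(\Pi\bar y).
\end{equation}
The first term is the mean over $t'\in G$ of the rows $(e\circ\Pi-g)((WUy)_{t'})$, so it is nonnegative on $Y_\emptyset$. The function $\varphi$ is linear and does not depend on $U$. Its coefficients sum to zero on each class $O\times G$. By the assumption on supports, they vanish on that class if $g_O=0$.

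Next write $g((WUy)_0)=g(\bar y)+\nu(y)$. The coefficient of $\nu$ at $(j,t')\in O\times G$ is
\[
 g_O\Bigl((WU)_{0,t'}-\tfrac1{30}\Bigr).
\]
These coefficients also sum to zero on each class. By Lemma~\ref{lem:amp}, their maximum $\mu$ on a class with $g_O\ne0$ can be made arbitrarily large. Let such a class have size $L$. The convex hull of the permutations of its coefficient vector contains each vector with one entry $\mu$ and all others $-\mu/(L-1)$. It therefore contains every zero-sum vector whose entries are all at least $-\mu/(L-1)$.

The group $\Sigma$ permutes the classes independently and fixes the function $g(\bar y)$. So, once the entries of $WU$ are large enough, $g(\bar y)+\varphi(y)$ is a convex combination of the rows $g((WU\sigma y)_0)$. One $U$ serves the finitely many pairs $(e,t)$. Both terms of \eqref{eq:split} are then nonnegative on $Y_\emptyset$, and $Y_E=Y_\emptyset$.
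\end{proof}

For a polyhedron $Q$ and an integer $R\ge1$, define
\[
 Q^{[R]}=\Bigl\{(x_1,\dots,x_R)\ \Big|\ \tfrac1R\textstyle\sum_i x_i\in Q\Bigr\}.
\]

\begin{lemma}[Means]\label{lem:means}
If $Q$ is feasible, then $Q^R\approx_3Q^{[R]}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:avg} with the symmetric group on the $R$ factors and the rows $e=s(x_i)$, where $s$ runs over the rows of $Q$. The function $e\circ\Pi$ is $s$ evaluated at the mean, which has the level of $e$. So we can take $g_e=e\circ\Pi$. Repeating a point of $Q\cap\V$ gives the fixed point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

Fix $\V$ and $c$. There is a linear map $J$ with $J(\V)\subseteq\V$ and $c^\T J=0$ that is the identity on $\V\cap c^\perp$. If $c_j\ne0$ for some continuous variable $j$, let $J$ subtract $c^\T x/c_j$ from the $j$-th coordinate. Otherwise let $J$ fix the continuous coordinates. The integer vectors orthogonal to $c$ then form a subgroup with torsion-free quotient, hence a direct summand, and we let $J$ project onto it.

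Give $\V\times\V$ the coordinates $(p,z)$ and the objective $c^\T p$, and write $p'=p+Jz$. The map
\[
 \theta(p,z)=(p+Jz,\,-z)
\]
is an involution and a substitution. It preserves the objective and exchanges $p$ with $p'$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $P,P'$ be linked feasible polyhedra for $\V$ and $c$. For all multiples $R$ of some positive integer,
\[
 (P\times\R^n)^{[R]}\ \approx_{12}\ \bigl(\theta(P'\times\R^n)\bigr)^{[R]}.
\]
\end{lemma}
\begin{proof}
Let $\alpha,\alpha',K$ be as in Definition~\ref{def:link}. Let $s$ and $s'$ run over finite sets of rows describing $P$ and $P'$. Define $X\subseteq\R^n\times\R^n$ by the rows
\[
 f_1=s(p),\qquad f_2=s'(p'),\qquad f_3=2K\,s(\alpha'p')-s(p),\qquad f_4=2K\,s'(\alpha p)-s'(p').
\]
We will show that
\begin{equation}\label{eq:half}
 (P\times\R^n)^{[R]}\approx_6X^{[R]}
\end{equation}
whenever $R\ge8K$ and $R\,\alpha(\V)\subseteq\V$. Exchanging the roles of $P$ and $P'$ replaces $X$ by $\theta(X)$. The lemma then follows by transporting that second chain along $\theta$.

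\medskip\noindent\textbf{A section of $X$.}
Let $\beta(p)=\alpha(p)-p$. By (M1), $R\,\beta(\V)\subseteq\V\cap c^\perp$. So $J\beta=\beta$ on $\V$, and hence on $\R^n$. At the point $(p,\beta(p))$ we thus have $p'=\alpha(p)$. For a row $f$ of $X$ put $\hat f(p)=f(p,\beta(p))$. Then
\[
 \hat f_1=s,\qquad \hat f_2=s'\circ\alpha,\qquad \hat f_3=2K\,s\circ\alpha'\circ\alpha-s,\qquad \hat f_4=(2K-1)\,s'\circ\alpha ,
\]
and \eqref{eq:deep} gives $\hat f_3\ge K\,s\circ\alpha'\circ\alpha\ge s$ on $P$. Every row $f$ of $X$ has the following two properties.
\begin{enumerate}[(i),nosep]
\item There is $g_f\in\Sl(P)$ with $\lev(g_f)\ge\lev(f)$ and $g_f\le\hat f$ on $P$.
\item We have $f(p,z)\le4K\hat f(p)$ on $X$.
\end{enumerate}
For (i), the rows $f_1,f_3$ have level at most $\lev(s)$, and we take $g_f=s$. The rows $f_2,f_4$ have level at most $\lev(s')$, and (M2) provides $g_f$. For (ii), the case of $f_1$ is clear. By Farkas' lemma, the inequalities $f_4\ge0$ imply that $u(p')\le2K\,u(\alpha p)$ on $X$ for every $u\in\Sl(P')$. Taking $u=s'$ gives $f_2\le2K\hat f_2$. Taking $u=s\circ\alpha'$ gives
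\[
 f_3\le2K\,s(\alpha'p')\le4K^2\,s(\alpha'\alpha p)\le4K\hat f_3 .
\]
Finally, $f_4\le2K\,s'(\alpha p)\le2\hat f_4$.

\medskip\noindent\textbf{A polyhedron with two averages.}
On $(\V\times\V)^R$, with coordinates $(p_i,z_i)$ and means $\bar p,\bar z$, put
\[
 z_i^*=\beta(p_i)+\bar z-z_i,\qquad
 Q=\bigl\{(\bar p,z_i^*)\in X\ \text{ for } i=1,\dots,R\bigr\}.
\]
The rows of $Q$ are $e_{f,i}=f(\bar p,z_i^*)$, and $\lev(e_{f,i})\le\lev(f)$ because $\beta$ is admissible. The symmetric group $S_R$ permutes the pairs $(p_i,z_i)$, and with them these rows. For $p_0\in P\cap\V$, the point with all $(p_i,z_i)=(p_0,0)$ is fixed by $S_R$, and it lies in $Q$ by (i). The mean of the $z_i^*$ is $\beta(\bar p)$, so
\begin{equation}\label{eq:sum}
 \sum_{i=1}^R e_{f,i}=R\,\hat f(\bar p).
\end{equation}

First take $\Gamma=S_R$. By \eqref{eq:sum}, the averaged rows are the $\hat f(\bar p)$. Each $\hat f$ is a slack function of $P$, and the rows of $P$ are among them. Hence $\overline Q=(P\times\R^n)^{[R]}$. Lemma~\ref{lem:avg} applies with the functions $g_f(\bar p)$ and gives
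\[
 Q\approx_3(P\times\R^n)^{[R]}.
\]

Next let $\Gamma$ be the stabilizer of the index $1$. The rows $e_{f,1}$ are their own averages, and they describe $Q_1=\{(\bar p,z_1^*)\in X\}$. For $i\ne1$, by \eqref{eq:sum} and (ii), the average of $e_{f,i}$ is
\[
 \frac{R\hat f(\bar p)-f(\bar p,z_1^*)}{R-1}
 \ \ge\ \frac{R-4K}{R-1}\,\hat f(\bar p)\ \ge\ \tfrac12\,g_f(\bar p)\ \ge\ 0
 \qquad\text{on }Q_1 .
\]
Hence $\overline Q=Q_1$. Lemma~\ref{lem:avg} applies with $g_e=e$ for $i=1$ and $g_e=\frac12g_f(\bar p)$ for $i\neq1$, and gives $Q\approx_3Q_1$.

Finally, $z_2\leftarrow z_2+R\beta(p_1)-Rz_1$ is an offset-free substitution that preserves the objective. It fixes $\bar p$ and turns $\bar z$ into $z_1^*$. So it turns $X^{[R]}$ into $Q_1$ and preserves $(P\times\R^n)^{[R]}$. Transporting the chain $(P\times\R^n)^{[R]}\approx_6Q_1$ proves \eqref{eq:half}.
\end{proof}

We can now prove the theorem. Write $P=P(M)$ and $P'=P(M')$.

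\paragraph{(b) implies (c).}
The dilates $2P$ and $2P'$ are feasible, and are linked by $x\mapsto2\alpha(x/2)$ and $x\mapsto2\alpha'(x/2)$. Apply Lemma~\ref{lem:exchange} to the pairs $(2P,2P')$ and $(2P',2P')$ with a common $R$. The right-hand sides coincide, so
\[
 (2P\times\R^n)^{[R]}\approx_{24}(2P'\times\R^n)^{[R]}.
\]
In the coordinates $p_i=x_{2i-1}+x_{2i}$, $z_i=x_{2i}$ on $\V^{2R}$, the objective is $\sum_ic^\T p_i$, and these two polyhedra are $P^{[2R]}$ and $P'^{\,[2R]}$. Lemma~\ref{lem:means} now gives
\[
 P^{2R}\approx_3P^{[2R]}\approx_{24}P'^{\,[2R]}\approx_3P'^{\,2R},
\]
which is (c) with $r=60R$.

\paragraph{(c) implies (a).}
Lemma~\ref{lem:moves} gives $H(M^r)=H(M'^{\,r})$. Taking disjoint copies changes neither the colours nor the histogram, so the first $n$ rows of these matrices are $H(M)$ and $H(M')$.

\paragraph{(a) implies (b).}
There are at most continuum many linkage classes. Let $\kappa(N)\in\R$ encode the class of $N$ injectively, and put $h_i(N)=(c_i,\kappa(N))$. This encoder is global by Lemma~\ref{lem:link}. It satisfies \eqref{eq:inv} because linkage depends on the rows only through the relaxation.

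For \eqref{eq:equi}, it suffices to show that $H(N)=H(N')$ implies $H(\Sub\cdot N)=H(\Sub\cdot N')$ for instances over the same space. Such $N,N'$ have the same objective $c$ and are linked by some $\alpha,\alpha'$. Their images have the same objective $T^\T c$. The maps $\psi^{-1}\alpha\psi$ and $\psi^{-1}\alpha'\psi$ are admissible, and they satisfy (M2) and \eqref{eq:deep} because $\psi$ preserves levels. They satisfy (M1) because
\[
 c^\T T\,\psi^{-1}(\alpha\psi y)=c^\T(\alpha\psi y-q)=c^\T(\psi y-q)=c^\T Ty .
\]
So $H$ is symmetric, and (a) gives $\kappa(M)=\kappa(M')$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $M'$ have the space and objective of $M$ and only the constraints $0\le x_i\le1$. The instances $M\sqcup M'$ and $M'\sqcup M$ have the same space and objective. They are linked by $(\ast)$, with $\alpha(x,x')=(x',x)$. By the implication (b)$\Rightarrow$(c) and Lemma~\ref{lem:moves},
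\[
 H\bigl((M\sqcup M')^r\bigr)=H\bigl((M'\sqcup M)^r\bigr)
\]
for some $r$. Comparing the first $n$ rows and using (L1) gives $H(M)=H(M')$. The graph of $M'$ is a forest in which $\chi_i(M')$ is determined by $(\tau_i,c_i)$. The theorem follows from (L2). \qed

\subsection{Proof of Theorem~\ref{thm:pure}}

All nonconstant affine functions now have the same level, and all rational affine maps are admissible. We use the following fact, which can be checked at the vertices.
\begin{quote}
$(\dagger)$ If $s_1,s_2$ are slack functions of a polytope $P$, and $s_1$ vanishes at every zero of $s_2$ in $P$, then $s_1\le Cs_2$ on $P$ for some $C>0$.
\end{quote}

\paragraph{Necessity.}
By (M1), the objective has the same range on $P$ and $P'$. Suppose that $P'$ is not full-dimensional, and let $s'$ be a nonconstant affine function vanishing on it. By (M2), some nonconstant $s$ satisfies $0\le s\le s'\circ\alpha=0$ on $P$, so $P$ is not full-dimensional. Suppose that $F_0=P$, and let $s'\in\Sl(P')$ have zero set $F_0'$ in $P'$. The slack function $s'\circ\alpha$ vanishes on $F_-\cup F_+$, hence on $P$. By \eqref{eq:deep}, $s'$ vanishes on $P'$, so $F_0'=P'$. The converse implications follow by symmetry.

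\paragraph{Sufficiency.}
Choose rational points $v_\pm\in\relint F'_\pm$, equal if $L_-=L_+$. Let $\ell:\R\to\R^n$ be a rational affine map with $\ell(L_\pm)=v_\pm$ and $c^\T\ell(t)=t$. If $c=0$, take $\ell$ constant instead. For $L_-<t<L_+$ the point $\ell(t)$ lies in $\relint F'_0$.

If $F_0=P$, put $\alpha(x)=\ell(c^\T x)$. Otherwise $L_-<L_+$. In that case choose a rational $\varphi\in\Sl(P)$ with zero set $F_0$ in $P$, and a rational point $o\in\relint P'$. Put $t_0=c^\T o\in(L_-,L_+)$ and
\[
 \alpha(x)=\ell(c^\T x)+\varepsilon\,\varphi(x)\,\bigl(o-\ell(t_0)\bigr).
\]
By $(\dagger)$, for a small rational $\varepsilon>0$ we have
\[
 \varepsilon\varphi(x)\le\min\Bigl\{\frac{c^\T x-L_-}{t_0-L_-},\ \frac{L_+-c^\T x}{L_+-t_0}\Bigr\}\qquad(x\in P).
\]
This says that $\alpha(x)$ is a convex combination of $v_-$, $v_+$ and $o$, with weight $\varepsilon\varphi(x)$ on $o$. In both cases (M1) holds and $\alpha(P)\subseteq P'$. Define $\alpha'$ in the same way.

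For $x\in P$ let $F(x)$ be the smallest of the faces $F_-,F_+,F_0,P$ that contains $x$. By construction, $\alpha(x)$ lies in the relative interior of the corresponding face of $P'$. Since the profiles agree, the same coincidences occur among the four faces in $P$ and in $P'$. Hence $\alpha'\alpha(x)\in\relint F(x)$. A row of $M$ that vanishes at $\alpha'\alpha(x)$ therefore vanishes at $x$. The same holds for $M'$, and $(\dagger)$ and Farkas' lemma give \eqref{eq:deep}.

It remains to verify (M2) for a nonconstant $s'\in\Sl(P')$. If $P$ is not full-dimensional, take for $s$ a nonconstant function vanishing on $P$. Otherwise both polytopes are full-dimensional, and $s'$ is positive on the interior of $P'$. There are three cases.
\begin{itemize}[nosep]
\item If $F_0\ne P$, the zeros of $s'\circ\alpha$ in $P$ lie in $F_0$. By $(\dagger)$, a small positive multiple of $\varphi$ serves as $s$.
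\item If $F_0=P$ and $c\ne0$, then $s'(\alpha x)=a_-(c^\T x-L_-)+a_+(L_+-c^\T x)$ with $a_\pm\ge0$ not both zero. Take a nonzero summand.
\item If $c=0$, then $s'\circ\alpha$ is a positive constant. Take a small positive multiple of any nonconstant row of $M$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:robust}}

Take the chain of Theorem~\ref{thm:complete}(c), and let $N_j\equiv N_j'$ be the instances of its $j$-th move, for $j=1,\dots,\ell$ with $\ell\le30$. Put $N_0'=M^r$ and $N_{\ell+1}=M'^{\,r}$. Equal histograms give $f(N_0')=f(M)$, $f(N_{\ell+1})=f(M')$ and $f(N_j)=f(N_j')$. For $0\le j\le\ell$, some offset-free substitution $\Sub$ gives $\Sub\cdot N_j'$ the relaxation and objective of $N_{j+1}$. These two instances have a common re-description, so $|f(N_j')-f(N_{j+1})|\le2\delta(f)$. Summing at most $31$ such bounds proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

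(i) The point depends only on $P(M)$ and satisfies (L1). By Lemma~\ref{lem:link}, averaging over colour classes maps $P(M\sqcup M')$ into itself. It does not increase the norm, so it fixes the point of least norm. Hence $\chi_i(M)=\chi_j(M')$ implies $h_i(M)=h_j(M')$.

(ii) The $i$-th entry is the sum of the edge labels at $i$, and $(AT)^\T\one=T^\T A^\T\one$.

(iii) The encoder depends only on the relaxation and the objective. A substitution preserves the existence of a unique optimum and maps $x^*$ to $T^{-1}(x^*-q)$. This is linear in $H(M)$, with the first column supplying the constant. If $M$ and $M'$ have unique optima, then so does $M\sqcup M'$, and averaging over colour classes fixes that optimum by Lemma~\ref{lem:link}. Variables of equal colour therefore have equal values. \qed

\end{document}
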